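# Model Checking Parikh Automata over Infinite Words: A Short Proof and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha, Jecker, Lehtinen, and Zimmermann showed that model checking is decidable for deterministic safety and co-Büchi Parikh automata. They showed it to be undecidable for the nondeterministic versions of these and for deterministic reachability and Büchi Parikh automata. We give a short, elementary proof of all six cases. The decidable cases follow from one system of linear equations, without complementing an automaton or a semilinear set. The undecidable cases follow from one encoding of the halting problem, using automata with at most two states.

The complexity statement needs a correction. The decidable cases were stated to be coNP-complete. We prove this when the *complement* of the semilinear constraint is given by generators. When the constraint itself is given by generators, as in the original statement, we prove them $\Pi_2^P$-complete. The stated bound therefore holds if and only if NP = coNP.

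## 1 Introduction

Many requirements on reactive systems compare numbers of events and are thus beyond the reach of finite automata. Parikh automata, due to Klaedtke and Rueß [11], address this by summing vectors along a run and testing the sum against a semilinear set. For example, a single state and two counters suffice to express that a server has sent no more responses than it has received requests. On finite words, nonemptiness of these automata is NP-complete [4], while universality is undecidable [11].

Guha, Jecker, Lehtinen, and Zimmermann [8] took the model to infinite words, where the test has to succeed always (safety), once (reachability), infinitely often (Büchi), or almost always (co-Büchi). Further acceptance conditions were introduced by Grobler, Sabellek, and Siebertz [6], and their deterministic versions were studied by Grobler and Siebertz [7]. The central result of [8] classifies model checking, the question whether all behaviours of a finite system are accepted by a given automaton. Among the automata of [8], it is decidable exactly for the deterministic safety and co-Büchi ones.

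The proof in [8] has several layers. For decidability, it encodes accepting states in a counter, complements the semilinear set to obtain a dual automaton, and reduces nonemptiness of the dual automata to the finite-word result of [4]. For undecidability, it combines dualities and closure properties with reductions from three different problems: termination of counter machines, their universal termination, and universality of Parikh automata on finite words. The later papers [6, 7] quote these results, and we know of no other proof of the classification.

Here, we prove the classification directly. A counterexample to a specification is a path whose weight lies outside several linear sets. We add variables measuring the *distance* of the weight from each of these sets. If these variables are optimal in a solution of the resulting equations, then they are optimal in every smaller solution. So a counterexample can be shrunk as though avoiding a linear set were a linear condition. Euler's theorem on paths is the only result this argument imports.

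For undecidability, we encode a counter machine so that the letter counts of a word determine both the current configuration and whether it is legal. An automaton that just counts letters then settles reachability and Büchi acceptance. Allowing it to stop counting settles safety and co-Büchi acceptance.

Our statement departs from that of [8] in one respect. There, the decidable cases are claimed to be coNP-complete for constraints given by generators, but the argument does not account for the size of the complemented constraint. We prove coNP-completeness when the complement is supplied, and $\Pi_2^P$-completeness for the original representation. The hardness is to be expected, since inclusion of semilinear sets is $\Pi_2^P$-complete [9, 14]. Moreover, Grobler and Siebertz [7] proved $\Pi_2^P$-hardness for deterministic limit and strong reset automata, and observed that efficiently complementable constraints lower the complexity to coNP.

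Several ingredients are borrowed. Extracting a lasso from a monotone subsequence, counting machine instructions, and freezing counters all occur in [8]. Lemma 1 is a variant of the classical bounds on solutions of linear equations [2, 13], with a pigeonhole proof in the spirit of [13]. That optimal solutions are closed downwards is familiar from integer programming [16]. We use this fact in place of complementation, whose quantitative analysis takes considerably more work [3]. Our encoding of quantified formulas follows the pattern of [15, 14], and Lemma 3 is the clock construction of Blondel et al. [1]. We include proofs of all lemmas. Those concerning counter machines are in the appendix.

## 2 Definitions

Let $\mathbb N=\{0,1,2,\dots\}$. Vectors are compared componentwise. For $v\in\mathbb N^d$, we write $|v|$ for the sum of its entries and $\operatorname{supp}(v)$ for the set of its nonzero coordinates. Unit vectors are denoted by $e_i$, and $\mathbf 0$ and $\mathbf 1$ are the all-zero and all-one vectors.

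**Semilinear Sets.** For a matrix $P\in\mathbb N^{d\times m}$, let $\langle P\rangle=\{Pz\mid z\in\mathbb N^m\}$. A set $b+\langle P\rangle$ with $b\in\mathbb N^d$ is *linear*. Its *generators* are the base $b$ and the columns of $P$, called periods. A *semilinear* set is a finite union of linear sets. We need the following fact only to write down the constraints in the undecidability proof.

**Proposition 1** ([5]). *Every subset of $\mathbb N^d$ defined by a formula of Presburger arithmetic is semilinear, and generators can be computed from the formula.*

**Weighted Graphs.** A weighted graph is a finite directed multigraph $(V,E)$ with a matrix $W\in\mathbb N^{d\times E}$ of edge weights. Paths may repeat vertices and edges. The *edge count* $x\in\mathbb N^E$ of a finite path records how often each edge is used, and the *weight* of the path is $Wx$. The incidence matrix $B$ has the column $e_{p'}-e_p$ for each edge from $p$ to $p'$.

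**Proposition 2** (Euler). *A vector $x\in\mathbb N^E$ is the edge count of a path from $p$ to $q$ if and only if $Bx=e_q-e_p$ and the source of every edge in $\operatorname{supp}(x)$ is reachable from $p$ using edges in $\operatorname{supp}(x)$.*

Note that both conditions can be checked in polynomial time, and that the second depends only on the support of $x$.

## 3 Parikh Automata over Infinite Words

A *Parikh automaton* $(\mathcal A,C)$ over an alphabet $\Sigma$ consists of a finite automaton $\mathcal A$ and a semilinear set $C\subseteq\mathbb N^d$. The automaton has an initial state and a set $F$ of accepting states, and each of its transitions carries a letter and a weight in $\mathbb N^d$. It is *deterministic* (*complete*) if every state has at most (at least) one outgoing transition for each letter.

Runs start in the initial state. A finite, possibly empty, prefix of a run is an *$FC$-prefix* if it ends in $F$ and its weight is in $C$. Following [8], an infinite run is accepting in

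- a safety automaton (SPA) if all its prefixes are $FC$-prefixes,
- a synchronous reachability automaton (sRPA) if it has an $FC$-prefix,
- a synchronous Büchi automaton (sBPA) if it has infinitely many $FC$-prefixes, and
- a co-Büchi automaton (CPA) if all but finitely many of its prefixes are $FC$-prefixes.

An infinite word is accepted if it labels an accepting run. An automaton is *universal* if it accepts all of $\Sigma^\omega$.

**Remark 1.** The asynchronous reachability and Büchi conditions of [8] let $F$ and $C$ be visited at different times. They agree with the synchronous ones if all states are accepting. This is the case in our reductions, which therefore cover them as well.

## 4 Decision Problems

A *transition system* $\mathcal T$ is a finite directed graph with an initial vertex and edges labelled by letters. Its language $L(\mathcal T)$ consists of the labels of the infinite paths from the initial vertex. *Model checking* asks, given $\mathcal T$ and $(\mathcal A,C)$, whether $(\mathcal A,C)$ accepts every word of $L(\mathcal T)$.

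All numbers in the input are written in binary. In the *direct representation*, which is the one of [8], the input lists generators of $C$. In the *complemented representation*, it lists generators of $\mathbb N^d\setminus C$.

**Theorem 1.** *Model checking is $\Pi_2^P$-complete in the direct representation, and coNP-complete in the complemented representation, for*

1. *deterministic SPA, and*
2. *deterministic CPA.*

*In both representations, it is undecidable for*

3. *deterministic sRPA,*
4. *SPA,*
5. *deterministic sBPA, and*
6. *CPA.*

*All lower bounds hold already for universality of complete automata in which every state is accepting. One state suffices in Items 3 and 5, and two states suffice in Items 4 and 6.*

As $\Pi_2^P=\text{coNP}$ is equivalent to $\text{NP}=\text{coNP}$, this determines the status of the bound stated in [8, Section 6.3].

**Corollary 1.** *In the direct representation, the problems in Items 1 and 2 are in coNP if and only if NP = coNP.*

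### 4.1 Recurrence in Weighted Graphs

We begin by shrinking solutions of linear equations while keeping their support.

**Lemma 1.** *Let the entries of $A\in\mathbb Z^{\ell\times m}$ and $c\in\mathbb Z^\ell$ have absolute value at most $\alpha$. For every $y\in\mathbb N^m$ with $Ay=c$, there is a $u\in\mathbb N^m$ with $Au=c$, $u\le y$, and $\operatorname{supp}(u)=\operatorname{supp}(y)$ whose entries are at most $N=(2(m+1)\alpha+1)^\ell$.*

*Proof.* Let $u$ be minimal among the solutions below $y$ with the same support as $y$. Consider the vectors $\lceil tu\rceil$ for real $0<t\le1$, rounded up componentwise. They form a chain below $u$, they all have the support of $u$, and there are at least $\max_i u_i$ of them. Every entry of
$$A\lceil tu\rceil=tc+A(\lceil tu\rceil-tu)$$
is an integer of absolute value at most $(m+1)\alpha$. So, if $\max_i u_i>N$, two distinct members $p\le p'$ of the chain satisfy $Ap=Ap'$. Then $u-(p'-p)$ is a solution between $p$ and $u$ that differs from $u$, contradicting minimality. ∎

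Now, fix a weighted graph with a start vertex $s$. Call $R\subseteq\mathbb N^d$ *recurrent* if some infinite path from $s$ has infinitely many prefixes with weight in $R$. We consider sets
$$R=L_0\setminus(L_1\cup\dots\cup L_k),\qquad L_i=b_i+\langle P_i\rangle,\quad k\ge0 .$$
A *witness* for $R$ consists of a vertex $q$ and vectors $x,x',z,z'$ over $\mathbb N$ such that

- **(W1)** $x$ is the edge count of a path from $s$ to $q$, and $x'$ is that of a nonempty path from $q$ to $q$,
- **(W2)** $Wx=b_0+P_0z$ and $Wx'=P_0z'$, and
- **(W3)** $W(x+nx')\notin L_i$ for all $n\in\mathbb N$ and $1\le i\le k$.

**Lemma 2.** *If $R$ has a witness, then $R$ is recurrent. If $R$ is recurrent, then it has a witness whose binary length is polynomial in that of the weighted graph and the generators of $L_0,\dots,L_k$.*

*Proof.* Given a witness, follow the first path of (W1) and then repeat the second one forever. After each repetition, the weight is in $R$ by (W2) and (W3).

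Conversely, fix an infinite path from $s$ and a vertex $q$ such that infinitely many prefixes end in $q$ and have weight in $R$. Let $J=(I\mid -I)$, where $I$ is the $d\times d$ identity matrix. Consider the following system in the unknowns $\xi=(x,z_0,\dots,z_k,r_1,\dots,r_k)$, which are vectors over $\mathbb N$:
$$
\begin{aligned}
Bx&=e_q-e_s,\\
Wx&=b_0+P_0z_0,\\
Wx&=b_i+P_iz_i+Jr_i\qquad(1\le i\le k).
\end{aligned}
$$
We abbreviate it as $A\xi=c$. For $y\in\mathbb N^d$, let $\delta_i(y)$ be the least $|r|$ over all $r\in\mathbb N^{2d}$ with $y\in L_i+Jr$. This is the $\ell_1$-distance from $y$ to $L_i$, and it is zero if and only if $y\in L_i$. Call a solution *tight* if $|r_i|=\delta_i(Wx)$ for all $1\le i\le k$.

We claim that *every solution $\hat\xi$ below a tight solution $\xi$ is tight.* Otherwise, $W\hat x=b_i+P_iz+Jr$ for some $i$ and some nonnegative integer vectors $z,r$ with $|r|<|\hat r_i|$. Adding the difference of the equations for $\xi$ and $\hat\xi$ gives
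$$Wx=b_i+P_i(z+z_i-\hat z_i)+J(r+r_i-\hat r_i).$$
Both vectors in parentheses are nonnegative, and $|r+r_i-\hat r_i|<|r_i|$. This contradicts the tightness of $\xi$ and proves the claim.

The edge count of each of our prefixes extends to a tight solution. In it, every $r_i$ is nonzero, as the weight of the prefix is in $R$. Every infinite sequence over $\mathbb N$ has an infinite subsequence that is constant or strictly increasing. Applying this to one coordinate after the other, we obtain such solutions $\xi_0,\xi_1,\dots$, belonging to longer and longer prefixes, along which each coordinate is constant or strictly increasing.

Apply Lemma 1 to $\xi_0$ and to $\xi_1-\xi_0$. This yields vectors $u,v$ over $\mathbb N$ of polynomial binary length with
$$Au=c,\quad u\le\xi_0,\quad \operatorname{supp}(u)=\operatorname{supp}(\xi_0),\qquad Av=\mathbf 0,\quad \operatorname{supp}(v)=\operatorname{supp}(\xi_1-\xi_0).$$
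We show that $q$, together with the $x$-parts and the $z_0$-parts of $u$ and $v$, is a witness.

The $x$-parts of $\xi_0$ and $\xi_1-\xi_0$ satisfy (W1). Those of $u$ and $v$ have the same supports and the same images under $B$, so they satisfy (W1) by Proposition 2. Condition (W2) is part of $Au=c$ and $Av=\mathbf 0$.

For (W3), fix $n$ and consider the solution $u+nv$. On the constant coordinates, $v$ vanishes and $u\le\xi_0$. On all other coordinates, $\xi_j$ tends to infinity. Hence $u+nv\le\xi_j$ for large $j$, and $u+nv$ is tight by the claim. Each of its $r_i$-parts is nonzero, since $\operatorname{supp}(u)=\operatorname{supp}(\xi_0)$. So the weight of its $x$-part has positive distance from each of $L_1,\dots,L_k$. ∎

### 4.2 Model Checking

Both algorithms amount to guessing a witness in the product of the system and the automaton.

*Proof of Theorem 1, upper bounds.* Make the deterministic automaton $\mathcal A$ complete by adding a nonaccepting sink, with weight $\mathbf 0$ on the new transitions. Form the product of $\mathcal T$ and $\mathcal A$, with weights taken from $\mathcal A$ and initial vertex $s$. Its infinite paths from $s$ are the infinite paths of $\mathcal T$ from the initial vertex, each paired with the unique run on its label.

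Delete all vertices from which no infinite path starts. If $s$ is deleted, then $L(\mathcal T)$ is empty and the answer is yes. Call a vertex *rejecting* if its $\mathcal A$-component is not in $F$.

For a CPA, the answer is no if and only if a reachable rejecting vertex lies on a cycle or $\mathbb N^d\setminus C$ is recurrent.

For an SPA, the answer is no if and only if a rejecting vertex is reachable or some finite path from $s$ has weight outside $C$. In this case, add a self-loop of weight $\mathbf 0$ to every vertex. The set of weights of finite paths from $s$ is unchanged, and each of them can now be kept forever. So the second alternative again says that $\mathbb N^d\setminus C$ is recurrent.

The conditions on rejecting vertices can be checked in polynomial time. It remains to decide recurrence of $\mathbb N^d\setminus C$, for which we use Lemma 2.

In the complemented representation, this set is recurrent if and only if one of the listed linear sets is. Guess such a set $L_0$, let $k=0$, guess a witness of polynomial length, and check (W1) and (W2). Condition (W3) is void. So recurrence is in NP, and model checking is in coNP.

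In the direct representation, let $L_0=\mathbb N^d$ and let $L_1,\dots,L_k$ be the listed linear sets. Guess a witness and check (W1) and (W2) as before. Condition (W3) fails if and only if, for some $i\ge1$, the linear system $Wx+nWx'=b_i+P_iy$ has a solution $(n,y)$ over $\mathbb N$. By Lemma 1, it then has one of polynomial length, so (W3) is a coNP condition. Thus recurrence is in $\Sigma_2^P$, and model checking is in $\Pi_2^P$. ∎

### 4.3 Universality

Universality is model checking for the one-vertex system with language $\Sigma^\omega$. We prove the lower bounds for this special case.

*Proof of Theorem 1, lower bounds.* 1.) and 2.) Given vectors $f$ and $v_{i,\beta}$ for $1\le i\le n$ and $\beta\in\{0,1\}$, consider the following complete deterministic automaton over $\{0,1\}$. It is a chain of $n+2$ accepting states. It adds $v_{i,\beta}$ if the $i$-th letter is $\beta$, adds $f$ on letter number $n+1$, and then loops with weight $\mathbf 0$. Suppose that $C$ contains the weights of all run prefixes of length at most $n$. Then the automaton is universal, as an SPA or as a CPA, if and only if
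$$f+\sum\nolimits_{i=1}^n v_{i,\beta_i}\in C\quad\text{for all }(\beta_1,\dots,\beta_n)\in\{0,1\}^n.\tag{1}$$

For the complemented representation, we use the NP-complete problem Partition [10], which asks whether numbers $a_1,\dots,a_n\in\mathbb N$ can be split into two parts of equal sum. Let
$$v_{i,0}=(2a_i,0),\quad v_{i,1}=(0,2a_i),\quad f=(1,1),\quad \mathbb N^2\setminus C=\{(1,1)+j(2,2)\mid j\in\mathbb N\}.$$
The weights of the short prefixes have even entries and so lie in $C$. Condition (1) fails exactly if there is an equal split. This gives coNP-hardness, even for a fixed set $C$.

For the direct representation, we use truth of sentences $\forall X_1\cdots X_n\,\exists Y_1\cdots Y_m\,\psi$, where $m\ge1$ and $\psi$ is a conjunction of $k$ clauses. This problem is $\Pi_2^P$-complete [15]. Let $t(Z,\beta)\in\{0,1\}^k$ indicate the clauses containing a literal that is made true by setting the variable $Z$ to $\beta$. In dimension $k+m$, let
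$$v_{i,\beta}=(t(X_i,\beta),\mathbf 0),\qquad f=(g,\mathbf 1),\qquad\text{where } g=\sum\nolimits_{j=1}^m\big(t(Y_j,0)+t(Y_j,1)\big).$$
Let $L$ be the linear set with base $(\mathbf 1,\mathbf 0)$ and with the periods $(e_l,\mathbf 0)$ for $1\le l\le k$ and $(t(Y_j,1-\gamma),e_j)$ for $1\le j\le m$ and $\gamma\in\{0,1\}$. Put $C=L\cup(\mathbb N^k\times\{\mathbf 0\})$, which contains the weights of the short prefixes.

The vector in (1) ends in $m$ ones. So it is in $C$ only if it is in $L$, and a representation in $L$ uses exactly one period $(t(Y_j,1-\gamma_j),e_j)$ for each $j$. Hence it is in $C$ if and only if there are $\gamma_1,\dots,\gamma_m$ with
$$g+\sum\nolimits_i t(X_i,\beta_i)\ \ge\ \mathbf 1+\sum\nolimits_j t(Y_j,1-\gamma_j).$$
By the choice of $g$, this reads $\sum_i t(X_i,\beta_i)+\sum_j t(Y_j,\gamma_j)\ge\mathbf 1$, that is, every clause is satisfied. So (1) holds if and only if the sentence is true.

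3.) to 6.) These items share one reduction from the halting problem, which is given in Appendix A. ∎

## 5 Conclusion

We have derived the classification of model checking for Parikh automata over infinite words from one system of linear equations and one encoding of counter machines. The proof also isolates the role of the representation. Condition (W3) is the only part of a witness that we do not check in polynomial time, and it disappears when the complement of the constraint is given.

Our undecidability proof trades states for counters: the dimension grows with the machine, whereas the deterministic automata of [8] have dimension six and a growing number of states. We have not tried to bound both parameters at once.

## References

[1] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theor. Comput. Sci.* 255, 2001.

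[2] I. Borosh and L. B. Treybig. Bounds on positive integral solutions of linear Diophantine equations. *Proc. Amer. Math. Soc.* 55, 1976.

[3] D. Chistikov and C. Haase. The taming of the semi-linear set. *ICALP*, 2016.

[4] D. Figueira and L. Libkin. Path logics for querying graphs: Combining expressiveness and efficiency. *LICS*, 2015.

[5] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.

[6] M. Grobler, L. Sabellek, and S. Siebertz. Remarks on Parikh-recognizable omega-languages. arXiv:2307.07238.

[7] M. Grobler and S. Siebertz. Deterministic Parikh automata on infinite words. arXiv:2401.14737.

[8] S. Guha, I. Jecker, K. Lehtinen, and M. Zimmermann. Parikh automata over infinite words. *FSTTCS*, 2022. arXiv:2207.07694.

[9] D. T. Huynh. The complexity of semilinear sets. *Elektron. Informationsverarb. Kybernet.* 18, 1982.

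[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[11] F. Klaedtke and H. Rueß. Monadic second-order logics with cardinalities. *ICALP*, 2003.

[12] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] L. Pottier. Minimal solutions of linear Diophantine systems: Bounds and algorithms. *RTA*, 1991.

[14] H. U. Simon. On the containment problem for linear sets. *STACS*, 2018. arXiv:1710.04533.

[15] L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.

[16] R. R. Thomas. A geometric Buchberger algorithm for integer programming. *Math. Oper. Res.* 20, 1995.

## Appendix A: Parikh Automata and Counter Machines

A *counter machine* has counters $X_1,\dots,X_m$ and finitely many lines, among them an initial line and a stop line $h$. Every line other than $h$ carries an instruction of one of the forms

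- increment $X_i$ and go to $\ell'$, or
- if $X_i=0$, go to $\ell'$, and otherwise decrement $X_i$ and go to $\ell''$.

A *configuration* is a line together with counter values in $\mathbb N^m$. The initial configuration consists of the initial line and $\mathbf 0$. The machine *halts* if it reaches $h$ from the initial configuration.

**Proposition 3** ([12]). *It is undecidable whether a given counter machine halts.*

Büchi acceptance disregards what happens on finitely many prefixes. We therefore need machines that recover from an arbitrary configuration, which the clock of [1] provides.

**Lemma 3.** *From a counter machine $\mathcal M$, one can compute a counter machine $\mathcal M'$ with the following properties. If $\mathcal M$ halts, then $\mathcal M'$ reaches its stop line from every configuration. If $\mathcal M$ does not halt, then neither does $\mathcal M'$.*

*Proof.* Add two counters $S$ and $T$, a restart routine, and a guard for each line $\ell$ of $\mathcal M$:

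```
restart:   for each counter X of M: while X > 0, decrement X
           while S > 0, decrement S and increment T
           increment T and go to guard(initial line of M)

guard(ℓ):  if T = 0, go to restart
           otherwise decrement T, increment S, and go to ℓ
```

Redirect every jump in the instructions of $\mathcal M$ to the guard of its target. The machine $\mathcal M'$ starts at `restart` and stops at $h$. After each complete pass through the routine, it simulates $\mathcal M$ from the initial configuration until $T$ runs out. Hence, if $\mathcal M'$ halts, so does $\mathcal M$.

Now, suppose that $\mathcal M'$ never reaches $h$ from some configuration. The loops of the routine terminate. Outside the routine, every simulated step decrements $T$ and nothing increments it. So `restart` is entered infinitely often. Guards preserve $S+T$, while a complete pass through the routine increases $S+T$ by one and ends with $S=0$. Thus, simulations are started with arbitrarily large values of $T$. None of them reaches $h$, so $\mathcal M$ does not halt. ∎

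Next, we turn $\mathcal M'$, say with $m$ counters and initial line $\ell_0$, into a graph. Each line has one or two *branches*, and each branch has a target line and an effect in $\mathbb Z^m$:

- An increment of $X_i$ has one branch, with target $\ell'$ and effect $e_i$.
- A test of $X_i$ has a *zero branch* with target $\ell'$ and effect $\mathbf 0$, and a branch with target $\ell''$ and effect $-e_i$.
- The line $h$ has one branch, with target $h$ and effect $\mathbf 0$.

The vertex set $V$ consists of all lines and all branches. For each branch $\beta$ of a line $\ell$, there is an edge from $\ell$ to $\beta$ carrying the effect of $\beta$, and an edge with effect $\mathbf 0$ from $\beta$ to its target. Note that there are no self-loops.

Let $\Sigma$ be the set of edges. For an edge $a$ from $p$ to $p'$ with effect $\eta$, put $\Delta(a)=(e_{p'}-e_p,\eta)\in\mathbb Z^V\times\mathbb Z^m$. Call a vector in $\mathbb Z^V\times\mathbb Z^m$ *legal* if it has the form $(e_p,c)$ with $c\in\mathbb N^m$, where $c_i=0$ if $p$ is the zero branch of a test of $X_i$. We identify a configuration $(\ell,c)$ with the legal vector $(e_\ell,c)$.

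**Lemma 4.** *For every legal vector $\kappa$, there is exactly one $a\in\Sigma$ such that $\kappa+\Delta(a)$ is legal. These steps alternate between lines and branches. Two of them lead from a configuration to its successor in $\mathcal M'$, or back to itself if its line is $h$.*

*Proof.* Let $\kappa=(e_p,c)$. An edge with source $p'\ne p$ makes coordinate $p'$ negative, so only edges leaving $p$ qualify. If $p$ is a line testing $X_i$, then the edge to the zero branch yields a legal vector exactly if $c_i=0$, and the other edge does so exactly if $c_i>0$. Every other vertex has a single outgoing edge, which yields a legal vector. The remaining claims follow from the choice of targets and effects. ∎

For $x\in\mathbb N^\Sigma$, let $\kappa(x)=(e_{\ell_0},\mathbf 0)+\sum_{a\in\Sigma}x_a\Delta(a)$. Define the disjoint sets
$$\mathit{Err}=\{x\mid\kappa(x)\text{ is not legal}\},\qquad \mathit{Halt}=\{x\mid\kappa(x)\in\{e_h\}\times\mathbb N^m\}.$$
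Both are given by Presburger formulas. By Proposition 1, the constraints below can therefore be computed in either representation. We say that a finite word is in one of these sets if its vector of letter counts is.

By Lemma 4, exactly one word $w^*\in\Sigma^\omega$ has no prefix in $\mathit{Err}$, and it traces the computation of $\mathcal M'$ from the initial configuration. Likewise, a word with only finitely many prefixes in $\mathit{Err}$ eventually traces the computation of $\mathcal M'$ from some configuration. So Lemma 3 yields two facts:

- **(a)** If $\mathcal M$ does not halt, then $w^*$ has no prefix in $\mathit{Halt}$.
- **(b)** If $\mathcal M$ halts, then every infinite word with only finitely many prefixes in $\mathit{Err}$ has infinitely many prefixes in $\mathit{Halt}$. In particular, $w^*$ does.

### A.1 Proof of Theorem 1, Items 3 to 6

*Proof.* 3.) and 5.) Take a single accepting state with a loop of weight $e_a$ for each letter $a$, and let $C=\mathit{Err}\cup\mathit{Halt}$. If $\mathcal M$ halts, then every infinite word has infinitely many prefixes in $C$ by (b). Otherwise, $w^*$ has none by (a). Hence this deterministic automaton is universal, as an sRPA or as an sBPA, if and only if $\mathcal M$ halts.

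4.) and 6.) Take two accepting states, *counting* (initial) and *frozen*, and one more dimension. For each letter $a$, there is a loop of weight $(e_a,0)$ on *counting*, a transition of weight $(\mathbf 0,1)$ from *counting* to *frozen*, and a loop of weight $(\mathbf 0,0)$ on *frozen*. Let
$$C=\big((\mathbb N^\Sigma\setminus\mathit{Halt})\times\{0\}\big)\cup\big(\mathit{Err}\times\{1\}\big).$$

Suppose that $\mathcal M$ does not halt. On $w^*$, the run that never freezes has only $FC$-prefixes by (a). Any other infinite word has a shortest prefix $w$ in $\mathit{Err}$. This prefix is not in $\mathit{Halt}$, and neither are its proper prefixes, as they are prefixes of $w^*$. So the run that counts $w$ and freezes on the next letter has only $FC$-prefixes. Thus every word is accepted under both conditions.

Suppose that $\mathcal M$ halts. On $w^*$, the run that never freezes has weight outside $C$ infinitely often by (b). A run that freezes has weight outside $C$ from then on, as no prefix of $w^*$ is in $\mathit{Err}$. Thus $w^*$ is rejected under both conditions.

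Hence this automaton is universal, as an SPA or as a CPA, if and only if $\mathcal M$ does not halt. All four items now follow from Proposition 3. ∎
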